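\documentclass{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Canonical Scaling for Gradient Descent in RKBS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural tangent kernels describe the training of very wide networks through a
first-order model. Shilton, Gupta, Rana and Venkatesh proposed an exact
alternative for networks of any width, set in reproducing kernel Banach space
(RKBS). Their main theorem asserts that its feature maps admit a canonical
scaling, with explicit norm bounds, under which the gradient of the regulariser
at a back-propagation step is parallel to that step. We give a one-page proof
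based on a telescoping sum over neurons. The theorem is false as printed, so we
correct two things: the normalisation of the bias multipliers and the value of
one constant. Counterexamples show that neither can be left as it stands. The
feature maps, the step-size thresholds and both norm bounds are retained, for
all depths and widths. We also show, using a simpler feature map, that a small
gradient step for a smooth loss is the unique global minimiser of a regularised
risk, a conclusion that canonical scaling alone does not give.
\end{abstract}

\section{Introduction}

Kernel methods provide one of the few settings in which the training of a neural
network can be analysed in detail. In the wide limit a network behaves like its
linearisation in the weights, and training is governed by the neural tangent
kernel (NTK) \cite{Jacot}. At finite width the linearisation is only an
approximation.

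Shilton et al.\ \cite{S23} avoid this approximation by keeping the whole power
series. They write the change in the network caused by a weight-step $v$ as a
pairing $\langle\Phi(x),\Psi(v)\rangle$ of two feature maps, which contain many
free parameters. Their main theorem \cite[Theorem 1]{S23} says that the
parameters can be tuned so that the gradient of $\|\Psi\|$ at the
back-propagation step $w$ is a multiple of $w$, while both maps obey explicit
bounds. The argument expands this gradient over paths in the network, solves for
the parameters backwards from the output, and reconciles the solution with
two-sided constraints supplied by three convergence theorems.

We replace that argument with one observation. The squared feature norm of a
hidden neuron is a fractional linear function of a single scalar, with two free
parameters. Prescribing its value and its slope makes all hidden neurons cancel
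from the gradient at once. One forward induction then gives the bounds.

We do not prove the theorem verbatim, because it fails for a network with two
hidden neurons (Proposition~\ref{prop:counter}). Our Theorem~\ref{th:main}
changes the normalisation that \cite{S23} adopts ``without loss of generality'',
and the value of the multiple. Theorem~\ref{th:sharp} shows that, for
non-degenerate steps, our construction finds every canonical scaling there is.
Finally, Theorem~\ref{th:equiv} proves, for a different feature map, the
equivalence with regularised learning that canonical scaling was meant to
deliver.

\section{Related Work}

Several models go beyond the NTK. Bai and Lee \cite{Bai} keep finitely many
further Taylor terms. Domingos \cite{Domingos} integrates the tangent kernel
along the gradient flow, and Bell et al.\ \cite{Bell} obtain an exact version
for discrete steps. Banach spaces of network functions are studied in
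\cite{Parhi,Bartolucci,Higuera}, and optimisation in RKBS in \cite{Kumar}.

The closest work is \cite{S23} itself.\footnote{All our statements about
\cite{S23} concern the arXiv version. We have not compared it with the
proceedings version.} Its authors have since built models from Hermite
expansions \cite{S24,S25}, but we know of no other proof or correction of the
canonical scaling theorem. From \cite{S23} we take the feature maps, their norm
recursions, the device of enlarging the bias multipliers, the choice
$\omega_k=\|\Psi_k(w)\|$ and the algebraic form of the scale factors. We add the
telescoping verification, the corrected normalisation, the converse and the
counterexamples. No result of \cite{S23} is assumed.

Theorem~\ref{th:equiv} combines Taylor features \cite[Chapter 4]{Steinwart} with
two familiar ideas from optimisation. One is that an explicit gradient step is a
proximal step \cite{Rockafellar} for a modified metric, as in the surrogate
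functionals of \cite{Daubechies}. The other is the secant equation of
quasi-Newton methods \cite{Dennis}.

\section{Notations}

Layers are indexed by $j=0,\dots,D-1$ and have widths $H_j$, with $H_{-1}=n$
inputs and $H_{D-1}=m$ outputs. The letters $i,k$ denote nodes, and $k\to i$
means that $k$ is in the layer preceding that of $i$. A \emph{neuron} is a node
that is not an input, and it is \emph{hidden} if it is not an output. For a
quantity $t_i$ attached to neurons, $t_{[j]}$ is its maximum over layer $j$.
Unmarked norms are Euclidean or Frobenius. We write
\[
 \varrho(g,p)=\big(g_l\,p^{\otimes l}\big)_{l\ge1},\qquad
 \theta(u)=\frac{u}{1-u},\qquad \kappa(u)=\frac{u}{(1-u)^2}\qquad(0\le u<1).
\]
Thus $\|\varrho(g,p)\|^2=\sum_l g_l^2\|p\|^{2l}$. In particular
$\|\varrho(\mathbf 1,p)\|^2$ equals $\theta(\|p\|^2)$ if $\|p\|<1$ and is
infinite otherwise.

\section{Background}

\subsection{Reproducing Kernel Banach Space}

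An RKBS is a Banach space of functions in which point evaluations are bounded.
Following \cite{Lin}, one may be built from two feature maps $\Phi(x)$ and
$\Psi(v)$, here matrices with $m$ square-summable columns, paired column by
column. It consists of the functions $\langle\Phi(\cdot),\Omega\rangle$ with
$\Omega$ in the closed span of the range of $\Psi$, normed by the least
$\|\Omega\|$ that represents the function. As in \cite{S23}, our regulariser is
the feature norm $\|\Psi(v)\|$. It bounds the RKBS norm of
$\langle\Phi(\cdot),\Psi(v)\rangle$. The two agree under the density conditions
of \cite{Lin}, which we neither use nor assert.

\section{Setup and Assumptions}

The network $f_W:[-1,1]^n\to\mathbb R^m$ is fully connected. Neuron $i$ of layer
$j$ computes
\[
 x_i=\tau_j(z_i),\qquad
 z_i=\frac1{\sqrt{H_j}}\sum_{k\to i}W_{ki}x_k+\alpha_jb_i,
\]
where $\alpha_j>0$ is the \emph{bias multiplier} and $W\in\mathbb R^P$ collects
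all weights and biases. The risk is $R(W)=\sum_{(x,y)}E(x,y,f_W(x))$, summed over
a finite training set. We assume:
\begin{enumerate}
 \item Error function: $E$ is $\mathcal C^1$ in its last argument.
 \item Activation functions: $\tau_j:\mathbb R\to[-1,1]$ is non-constant and real
 analytic, with radius of convergence at least $\rho_j$ at every point.
\end{enumerate}

\subsection{Back-Propagation Training}

A general weight-step $v$ has weight components $v_{ki}$ and bias components
$v_i$. The back-propagation step is $w=-\eta\nabla R(W)$, which we assume is
non-zero. As in \cite{S23}, put
\[
 t_i^2=2w_i^2+2\sum_{k\to i}w_{ki}^2,\qquad
 s_0^2=\frac{\alpha_0^2}2+\frac n{2H_0},\qquad
 s_j^2=\frac{\alpha_j^2}2+\frac{H_{j-1}}{H_j}\quad(j\ge1).
\]
To \emph{choose} $\alpha_j$ means to vary it with the products $\alpha_jb_i$ held
fixed. The bias steps $w_i$ of layer $j$ then vary in proportion to $\alpha_j$.
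The network function and all other components of $w$ are unchanged.

\section{Analysis of a Single Iteration}

We first recall the feature maps of \cite{S23}. A \emph{scaling} consists of
positive scale factors $\mu_i$ and positive shadow weights $\omega_k$ and
$\widetilde\omega_{ki}$, where $i$ is a neuron and $k$ is hidden. With
$g_j(z)=(\tau_j^{(l)}(z)/l!)_{l\ge1}$, neuron $i$ of layer $j$ has features
\[
 \Phi_i(x)=\varrho\big(g_j(z_i),\mu_ip_i\big),\qquad
 \Psi_i(v)=\varrho\big(\mathbf 1,q_i/\mu_i\big).
\]
In layer $0$, $p_i=\frac1{\sqrt2}\big(\alpha_0,(x_k/\sqrt{H_0})_{k\to i}\big)$
and $q_i=\sqrt2\,\big(v_i,(v_{ki})_{k\to i}\big)$. In later layers,
\begin{align*}
 p_i&=\Big(\frac{\alpha_j}{\sqrt2},\ \frac1{\sqrt{H_j}}\Big(x_k,\
 \frac{\omega_kW_{ki}}{\widetilde\omega_{ki}}\Phi_k,\ \omega_k\Phi_k\Big)_{k\to i}\Big),\\
 q_i&=\Big(\sqrt2\,v_i,\ \Big(v_{ki},\
 \frac{\widetilde\omega_{ki}}{\omega_k}\Psi_k,\ \frac{v_{ki}}{\omega_k}\Psi_k\Big)_{k\to i}\Big).
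\end{align*}
The columns of $\Phi$ and $\Psi$ are the features of the output neurons. The
following is proved in Appendix~\ref{app:exact}.

\begin{lemma}\label{lem:exact}
If $\|\Phi(x)\|$ and $\|\Psi(v)\|$ are finite, then
\begin{equation}\label{eq:exact}
 f_{W+v}(x)-f_W(x)=\langle\Phi(x),\Psi(v)\rangle .
\end{equation}
\end{lemma}

The norms can be read off from the definitions. For hidden $k$ let
$c_{ki}=\widetilde\omega_{ki}^2$ and $Y_k=\|\Psi_k\|^2/\omega_k^2$. For an input
$k$ let $c_{ki}=0$ and $Y_k\equiv1$. Then, in every layer,
\begin{equation}\label{eq:Q}
 Q_i:=\|q_i\|^2=2v_i^2+\sum_{k\to i}\big[v_{ki}^2+(c_{ki}+v_{ki}^2)Y_k\big],
 \qquad \|\Psi_i\|^2=\frac{Q_i}{\mu_i^2-Q_i}\quad(Q_i<\mu_i^2).
\end{equation}
On the data side let
$\overline\sigma_j(\zeta)=\sup_z\sum_{l\ge1}(\tau_j^{(l)}(z)/l!)^2\zeta^l$.
Since $|x_k|\le1$,
\begin{equation}\label{eq:P}
 \|p_i\|^2\le s_j^2+\frac1{H_j}\sum_{k\to i}\Big(1+\frac{W_{ki}^2}{c_{ki}}\Big)
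 \omega_k^2\|\Phi_k\|^2,\qquad
 \|\Phi_i\|^2\le\overline\sigma_j\big(\mu_i^2\|p_i\|^2\big),
\end{equation}
where the sum is omitted for $j=0$.\footnote{We take the supremum over
$z\in\mathbb R$. In \cite{S23} it is over $z\ge0$, which is the same for odd or
even activations. Our proofs work for any set containing the pre-activations.
Such a set may be taken compact, and then $\overline\sigma_j$ is automatically
finite near $0$.}

\begin{definition}[Canonical scaling \cite{S23}]
A scaling is \emph{canonical} if $\|\Psi(w)\|<\infty$, $\|\Phi(x)\|<\infty$ for
all $x$, and $\nabla\|\Psi\|^2(w)=\nu w$ for some $\nu>0$.
\end{definition}

The definition in \cite{S23} differentiates the norm, while the proof there
differentiates its square. Both readings select the same scalings, and the
multiples differ by the factor $2\|\Psi(w)\|$.

\subsection{Contribution 1: Existence of a Canonical Scaling}

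Fix $\chi\in(0,1)$ and any radii $r_j>0$ with
$\phi_j:=\overline\sigma_j(r_j)<\infty$. Define
\[
 B_j^2=\frac{(1-\chi)^2r_j}{s_j^2},\qquad
 \epsilon_\psi=1-\frac{s_{D-1}^2\,t_{[D-1]}^2}{(1-\chi)\,r_{D-1}} .
\]
Given the $c_{ki}$, we measure the step entering a neuron $i$ and the step
leaving a hidden neuron $k$ by
\[
 T_i=t_i^2+\sum_{k\to i}c_{ki},\qquad
 U_k=\sum_{i:\,k\to i}(c_{ki}+w_{ki}^2).
\]
Finally let $K_0=0$ and, for $j\ge1$,
\[
 K_j=\frac{\phi_{j-1}}{H_j}\max_{i\text{ in layer }j}\ \sum_{k\to i}
 \frac{T_k}{U_k}\Big(1+\frac{W_{ki}^2\,t_{[j-1]}^2}{c_{ki}B_{j-1}^2}\Big).
\]
We call the bias multipliers \emph{admissible} if, for some choice of
$c_{ki}>0$ ($k$ hidden),
\begin{equation}\label{eq:adm}
 U_k\le\chi T_k\quad\text{for all hidden }k,\qquad
 (1-\chi)\,T_{[j]}\,(s_j^2+K_j)\le t_{[j]}^2s_j^2\quad\text{for all }j.
\end{equation}

\begin{theorem}\label{th:main}
Consider a network of any depth and widths.
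\begin{enumerate}
 \item[(i)] If no bias derivative of $R$ vanishes at $W$, then the $\alpha_j$
 can be chosen admissible, independently of $\eta$.
 \item[(ii)] If the $\alpha_j$ are admissible and $t_{[j]}<B_j$ for all $j$,
 then there is a canonical scaling with
 $\nu=4\kappa(1-\epsilon_\psi)/T_{[D-1]}$ and
 \begin{equation}\label{eq:bounds}
  \|\Phi(x)\|^2\le m\,\overline\sigma_{D-1}(r_{D-1})\quad\text{for all }x,\qquad
  \|\Psi(w)\|^2\le m\,\frac{1-\epsilon_\psi}{\epsilon_\psi}.
 \end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and needs nothing about the feature maps
beyond \eqref{eq:Q} and \eqref{eq:P}.

For comparison we state \cite[Theorem 1]{S23} in our notation. In place of
\eqref{eq:adm} it assumes that the $\alpha_j$ are chosen so that
\begin{equation}\label{eq:old}
 \sum_{k\text{ in layer }j}\ \sum_{i:\,k\to i}w_{ki}^2=\chi\,t_{[j]}^2
 \qquad(j<D-1).
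\end{equation}
It takes $r_{D-1}=(1-\epsilon)\sqrt{\rho_{D-1}}$ with $\epsilon\in(0,1)$. For
$j<D-1$ it sets $e_j=\chi^{D-1-j}\epsilon_\psi$ and defines
$r_j\in(0,\sqrt{\rho_j})$ by
\begin{equation}\label{eq:oldr}
 \overline\sigma_j(r_j)=
 \frac{\dfrac{e_jr_{j+1}}{(1-\chi)t_{[j+1]}^2}-\dfrac{e_js_{j+1}^2}{1-e_j}}
 {\dfrac1{H_{j+1}}\displaystyle\max_{i\text{ in layer }j+1}
 \Big\{\frac{\sum_kW_{ki}^2}{\sum_kw_{ki}^2-\max_kw_{ki}^2}+H_j\Big\}} .
\end{equation}
Assuming $t_{[D-1]}<B_{D-1}$ and $t_{[j]}^2<(1-e_j)B_j^2$ for $j<D-1$, it asserts
that there is a canonical scaling satisfying \eqref{eq:bounds} with multiple
\[
 \nu_0=\frac4{t_{[D-1]}^2}\,\kappa\Big(\frac{1-\epsilon_\psi}{1-\chi}\Big).
\]
The two statements are related as follows.
\begin{itemize}
 \item The feature maps, $\epsilon_\psi$ and the bounds \eqref{eq:bounds} are the
 same. Theorem~\ref{th:main} allows arbitrary radii and drops the factors
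 $1-e_j$.
 \item The normalisation \eqref{eq:old} becomes \eqref{eq:adm}. Both are arranged
 through the $\alpha_j$, which preserves the network but changes the effective
 learning rate of the biases. Ours may need much larger $\alpha_j$, and hence a
 smaller $\eta$.
 \item The constant $\nu_0$ becomes $\nu$. Here
 $t_{[D-1]}^2\le T_{[D-1]}\le t_{[D-1]}^2/(1-\chi)$ by \eqref{eq:adm}.
\end{itemize}

\subsection{Contribution 2: Sharpness and Counterexamples}

If the bounds \eqref{eq:bounds} are not required, existence has an exact
criterion.

\begin{theorem}\label{th:sharp}
Suppose that $w_i\ne0$ for every neuron $i$, and that each hidden $k$ has some
$w_{ki}\ne0$. The following are equivalent:
\begin{enumerate}
 \item[(a)] a canonical scaling exists for some $\eta>0$;
 \item[(b)] a canonical scaling exists for all sufficiently small $\eta>0$;
 \item[(c)] the $c_{ki}>0$ can be chosen so that $U_k<T_k$ for every hidden $k$.
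\end{enumerate}
\end{theorem}

Condition (c) constrains every hidden neuron, whereas \eqref{eq:old} only sees
the largest $t_k$ in each layer. This is the source of the first failure below.

\begin{proposition}\label{prop:counter}
There is a family of networks with one input, two hidden neurons and one output,
indexed by $h\in[0,2]$, which satisfy the hypotheses of \cite[Theorem 1]{S23} for
all small $\eta$. For all small $\eta$:
\begin{enumerate}
 \item[(a)] If $h=1/2$, there is no canonical scaling. If $h=0$, a bias
 derivative vanishes and there is none for any choice of the $\alpha_j$.
 \item[(b)] If $h=2$, canonical scalings exist, but no scaling satisfies
 \eqref{eq:bounds}.
 \item[(c)] If $h=2$, then for any fixed choice of the $\alpha_j$, no canonical
 scaling satisfies \eqref{eq:bounds} with multiple $\nu_0$, under either reading
 of the definition.
\end{enumerate}
\end{proposition}

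So neither \eqref{eq:old} nor $\nu_0$ can be kept, and the proviso in
Theorem~\ref{th:main}(i) cannot simply be deleted. Both results are proved in
Appendix~\ref{app:sharp}.

\subsection{Contribution 3: Gradient Descent as Regularised Risk Minimisation}

The purpose of canonical scaling in \cite{S23} is to conclude that $w$ minimises
\[
 R_\lambda(v)=\lambda\|\Psi(v)\|+R(W+v)
\]
for some $\lambda>0$. This does not follow. The optimality condition at $w$
involves $\nabla R(W+w)$, while $w$ is parallel to $\nabla R(W)$.

For example, take one neuron $f(x)=\sin(ax+b)$ at $(a,b)=(\pi/2,0)$, trained on
$x=0$ and $x=1$ with $E=1-f$. Then $R=2-\sin b-\sin(a+b)$ and $w=(0,\eta)$. For
every scaling, $\|\Psi\|$ is even in the $a$-component of $v$. Hence the
derivative of $R_\lambda$ in that direction at $w$ is $\sin\eta$, which is
non-zero for $0<\eta<\pi$.

The conclusion can be recovered by expanding the whole network at once. Let
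$C_{li}(x)\in\mathbb R^{P^l}$ be the $l$th derivative tensor of output $i$ with
respect to $W$, divided by $l!$. By analyticity (see Appendix~\ref{app:equiv})
there are $M,\beta>0$ such that
\begin{equation}\label{eq:cauchy}
 \|C_{li}(x)\|\le M\beta^{-l}\qquad\text{for all }l,\ i,\ x.
\end{equation}
For $\mu>0$ and a symmetric positive definite $P\times P$ matrix $A$, define
\begin{equation}\label{eq:flat}
 \Phi_i(x)=\big((\mu A^{-1/2})^{\otimes l}\,C_{li}(x)\big)_{l\ge1},\qquad
 \Psi_i(v)=\varrho\big(\mathbf 1,A^{1/2}v/\mu\big).
\end{equation}

\begin{theorem}\label{th:equiv}
Suppose that $\nabla R$ is $L$-Lipschitz within distance $\beta$ of $W$, that
$\eta L\le1/3$, and that $\|w\|\le\beta/4$. Then there are $A,\mu,\lambda$ for
which the maps \eqref{eq:flat} have the following properties:
$\|\Phi(x)\|^2\le mM^2/3$ for all $x$; the expansion \eqref{eq:exact} holds
whenever $\|\Psi(v)\|<\infty$; and $w$ is the unique global minimiser of
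$R_\lambda$.

The same holds with the penalty $\lambda\|\Psi\|^2$, and then $\mu$ can be taken
independent of $\eta$. Without the Lipschitz assumption, these statements hold
for all small $\eta$ with ``stationary point'' in place of ``unique global
minimiser''.
\end{theorem}

The proof is in Appendix~\ref{app:equiv}. We make three comments.
\begin{itemize}
 \item No condition is placed on the $\alpha_j$. Moreover, for $A=I$ the norm
 $\|\Psi\|$ is radial, so these maps satisfy the canonical gradient identity at
 every small step simultaneously.
 \item If $\nabla E$ is locally Lipschitz, then $M$, $\beta$, $L$ and a bound on
 $\|\nabla R\|$ can be chosen uniformly over any bounded set of weights. One
 threshold on $\eta$ then serves every iteration that starts in this set, so the
 training sequence is reproduced for as long as it stays there.
 \item As in \cite{S23}, the space is selected after the step is known. The
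 theorem is a representation of gradient descent, and does not give a new way to
 compute it.
\end{itemize}

\section{Application - Rademacher Complexity}

Theorem~\ref{th:main} yields the bound of \cite[Theorem 2]{S23}, with the same
constants, under the corrected normalisation. Write
$\mathcal R_N(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}
|\frac1N\sum_{a=1}^N\varepsilon_af(x^{(a)})|$, where the $x^{(a)}$ are i.i.d.\
inputs and the $\varepsilon_a$ are independent uniform signs.

\begin{corollary}
Let $m=1$, and fix the scaling given by Theorem~\ref{th:main}(ii). Then
$f_{W+w}-f_W$ belongs to
$\mathcal F=\{\langle\Phi(\cdot),\Omega\rangle:\|\Omega\|^2\le\theta(1-\epsilon_\psi)\}$,
and
\[
 \mathcal R_N(\mathcal F)\le
 \sqrt{\frac{\phi_{D-1}}N\cdot
 \frac{t_{[D-1]}^2}{B_{D-1}^2/(1-\chi)-t_{[D-1]}^2}} .
\]
\end{corollary}

\begin{proof}
Membership follows from Lemma~\ref{lem:exact} and \eqref{eq:bounds}. The second
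fraction equals $\theta(1-\epsilon_\psi)$. The bound now follows from the
Cauchy--Schwarz and Jensen inequalities, as in \cite{Bartlett}, because
$\mathbb E\|\sum_a\varepsilon_a\Phi(x^{(a)})\|^2\le N\phi_{D-1}$.
\end{proof}

The class $\mathcal F$ depends on the training set, so this is not by itself a
generalisation bound for that set.

\section{Conclusions and Future Directions}

Canonical scaling reduces to a balance, at each hidden neuron, between the step
that enters it and the step that leaves it. Once the bias multipliers enforce
this balance, the gradient identity is a telescoping sum. The equivalence with
regularised learning needs a further ingredient, a metric that accounts for the
change of gradient across the step.

Two questions remain. We have not tried to find the smallest multipliers for
which \eqref{eq:bounds} holds. It would also be useful to choose the spaces
independently of the training data, as a uniform convergence argument requires.

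\appendix

\section{Dual Form of a Step: Proof of Lemma~\ref{lem:exact}}\label{app:exact}

The vectors $p_i$ and $q_i$ contain non-zero multiples of all features of the
preceding layer, and $g_j(z_i)\neq0$ because $\tau_j$ is analytic and
non-constant. So the features of every neuron have finite norm.

We show by induction on the layer that $\langle\Phi_i,\Psi_i\rangle$ is the
change $\Delta x_i$ caused by $v$. For inputs $\Delta x_k=0$. The definitions and
the induction hypothesis give
\[
 \langle p_i,q_i\rangle=\alpha_jv_i+\frac1{\sqrt{H_j}}\sum_{k\to i}
 \big[v_{ki}x_k+(W_{ki}+v_{ki})\Delta x_k\big]=\Delta z_i .
\]
Since $\|\Psi_i\|<\infty$ we have $\|q_i\|<\mu_i$, so
$|\Delta z_i|<\mu_i\|p_i\|$. Since $\|\Phi_i\|<\infty$, the Taylor series of
$\tau_j$ at $z_i$ has radius at least $\mu_i\|p_i\|$. By the identity theorem it
represents $\tau_j$ throughout its open interval of convergence. Therefore
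$\langle\Phi_i,\Psi_i\rangle
=\sum_{l\ge1}\tau_j^{(l)}(z_i)(\Delta z_i)^l/l!=\Delta x_i$. \qed

\section{Canonical Scaling: Proof of Theorem~\ref{th:main}}\label{app:main}

\paragraph{Part (i).}
Take $c_{ki}=\eta^2$ for hidden $k$. Then \eqref{eq:adm} does not depend on
$\eta$, and $U_k$ does not depend on the multipliers. Choose
$\alpha_0,\alpha_1,\dots$ in turn, noting that $K_j$ depends only on the earlier
choices. As $\alpha_j\to\infty$, both $s_j$ and every $t_i$ in layer $j$ tend to
infinity, while $T_i-t_i^2$ stays fixed. Hence, in layer $j$,
\[
 U_k/T_k\to0,\qquad T_{[j]}/t_{[j]}^2\to1,\qquad K_j/s_j^2\to0 .
\]
So \eqref{eq:adm} holds in layer $j$ for large $\alpha_j$, and later choices do
not disturb it.

\paragraph{Part (ii), step 1: the hidden neurons cancel.}
Take $c_{ki}$ as in \eqref{eq:adm}. For each hidden $k$ we have $0<U_k<T_k$, so
we may set
\begin{equation}\label{eq:hidden}
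 \mu_k^2=\frac{T_k^2}{T_k-U_k}>T_k,\qquad \omega_k^2=\frac{T_k-U_k}{U_k}.
\end{equation}
With these values the function $Y_k=Q_k/(\omega_k^2(\mu_k^2-Q_k))$ has value $1$
and slope $1/U_k$ at $Q_k=T_k$. By \eqref{eq:Q}, if $Y_k(w)=1$ for all $k\to i$
then $Q_i(w)=T_i$. Starting from the inputs, we conclude that at $v=w$
\[
 Q_i=T_i\ \text{ for all neurons},\qquad
 Y_k=1\ \text{ and }\ U_k\,dY_k=dQ_k\ \text{ for all hidden neurons}.
\]
Now differentiate the formula for $Q_i$ at $w$ and sum over all neurons:
\[
 \sum_i dQ_i=4\langle w,dv\rangle+\sum_{k\text{ hidden}}U_k\,dY_k
 =4\langle w,dv\rangle+\sum_{k\text{ hidden}}dQ_k .
\]
The hidden terms cancel, leaving
\begin{equation}\label{eq:tele}
 \sum_{i\text{ output}}dQ_i=4\langle w,dv\rangle .
\end{equation}

\paragraph{Step 2: the output neurons.}
Let $u=1-\epsilon_\psi=(1-\chi)t_{[D-1]}^2/B_{D-1}^2$. It lies in $(0,1)$, since
$t_{[D-1]}>0$ by \eqref{eq:adm} (or by $w\ne0$ if $D=1$). Put $T=T_{[D-1]}$ and
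$\nu=4\kappa(u)/T$. For each output $i$ let $\mu_i$ be the positive root of
\begin{equation}\label{eq:out}
 \mu_i-T_i/\mu_i=2/\sqrt\nu .
\end{equation}
Then $\mu_i^2>T_i$, and $\|\Psi_i\|^2$ has slope
$\mu_i^2/(\mu_i^2-T_i)^2=\nu/4$ in $Q_i$. By \eqref{eq:tele},
$\nabla\|\Psi\|^2(w)=\nu w$.

Both $\mu_i$ and $T_i/\mu_i^2=1-2/(\mu_i\sqrt\nu)$ increase with $T_i$, and
$T_i=T$ gives $\mu_i^2=T/u$. Thus $\mu_i^2\le T/u$ and $T_i/\mu_i^2\le u$. The
latter gives $\|\Psi(w)\|^2\le m\theta(u)$, the second bound in
\eqref{eq:bounds}.

\paragraph{Step 3: the data features.}
We claim that $\|p_i\|^2\le s_j^2+K_j$ throughout layer $j$, for all $x$. For
$j=0$ this is \eqref{eq:P}. Suppose it holds in a hidden layer $j$. There
$\mu_k^2\le T_{[j]}/(1-\chi)$, so \eqref{eq:adm} gives
\[
 \mu_k^2\|p_k\|^2\le\frac{t_{[j]}^2s_j^2}{(1-\chi)^2}=\gamma r_j,
 \qquad \gamma:=\frac{t_{[j]}^2}{B_j^2}<1 .
\]
The series defining $\overline\sigma_j$ have non-negative coefficients and no
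constant term, so $\|\Phi_k\|^2\le\overline\sigma_j(\gamma r_j)\le\gamma\phi_j$.
Substituting this and $\omega_k^2\le T_k/U_k$ in \eqref{eq:P} proves the claim
for layer $j+1$.

In the output layer, the claim and \eqref{eq:adm} give
\[
 \mu_i^2\|p_i\|^2\le\frac{T\,(s_{D-1}^2+K_{D-1})}u
 \le\frac{t_{[D-1]}^2s_{D-1}^2}{(1-\chi)u}=r_{D-1}.
\]
By \eqref{eq:P} this is the first bound in \eqref{eq:bounds}. \qed

\section{Sharpness and Counterexamples}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Condition (c) does not depend on $\eta$, since we may scale the $c_{ki}$ with
$\eta^2$. Clearly (b) implies (a).

Assume (c), and scale the $c_{ki}$ in this way. Steps 1 and 2 above use only
$0<U_k<T_k$ and $u\in(0,1)$, so we may run them with $u=1/2$. As $\eta\to0$ we
have $\mu_i^2=O(\eta^2)$ and $1/c_{ki}=O(\eta^{-2})$, while $\omega_k$ is
constant. Induction in \eqref{eq:P} gives $\|p_i\|^2=O(1)$ and
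$\|\Phi_i\|^2=O(\eta^2)$, uniformly in $x$. This proves (b).

Assume (a), and write $F=\|\Psi\|^2$. As $F(w)$ is finite, $Q_i(w)<\mu_i^2$ for
every neuron. Let $a_i$ be the derivative of $F$ at $w$ with respect to an
additive perturbation of $Q_i$, later layers being recomputed. The chain rule
gives
\begin{equation}\label{eq:chain}
 \frac{\partial F}{\partial v_i}=4a_iw_i,\qquad
 \frac{\partial F}{\partial v_{ki}}=2a_i(1+Y_k)w_{ki},\qquad
 a_k=\frac{dY_k}{dQ_k}\sum_{i:\,k\to i}a_i(c_{ki}+w_{ki}^2),
\end{equation}
the last for hidden $k$. The first identity forces $a_i=\nu/4$ for every neuron.
The second then forces $Y_k=1$ for every hidden $k$, so $Q_i=T_i$ for all $i$.
Since $dY_k/dQ_k=Y_k/(Q_k(1-Q_k/\mu_k^2))$, the third becomes
$U_k=T_k(1-T_k/\mu_k^2)<T_k$. This proves (c). It also shows that every canonical
scaling satisfies \eqref{eq:hidden} and \eqref{eq:out}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
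Take $\tau_0=\tau_1=\sin$, $\rho_j=\alpha_j=1$, $\epsilon=1/2$ and $\chi=1/4$.
The hidden neurons $1,2$ have input weights $1$ and biases $\pi/4$. The output
neuron $o$ has weights $(W_{1o},W_{2o})=(2,h)$ and bias $-(2+h)/\sqrt2$. Train on
the single input $x=0$ with $E=1-f$. At this input $z_o=0$. The input weights do
not move, and for $k=1,2$
\[
 w_o=\eta,\qquad w_{ko}=\frac\eta{\sqrt2},\qquad w_k=\frac{\eta W_{ko}}{\sqrt2},
 \qquad t_k^2=\eta^2W_{ko}^2,\qquad t_o^2=4\eta^2 .
\]
Thus \eqref{eq:old} holds. Also $s_1^2=5/2$, $r_1=1/2$ and
$1-\epsilon_\psi=80\eta^2/3$. For $\zeta\le1$ we have
$\overline\sigma_j(\zeta)=\sum_{l\text{ odd}}\zeta^l/(l!)^2$. As $\eta\to0$ the
right side of \eqref{eq:oldr} tends to $1/(48(4+h^2))$, so $r_0$ tends to a limit
in $(0,1)$. Both step-size thresholds therefore have positive limits, while the
steps tend to zero. So all the hypotheses hold for small $\eta$.

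(a) If $h=1/2$ then $U_2>\eta^2/2>\eta^2/4=T_2$ for every $c_{2o}>0$, and
Theorem~\ref{th:sharp} applies. If $h=0$ then $Y_2(w)=0$, whatever the
$\alpha_j$. The first two identities in \eqref{eq:chain} would give
$\nu=4a_o=2a_o$, which is impossible for $\nu>0$.

(b) If $h=2$, then $c_{ko}=\eta^2$ satisfies Theorem~\ref{th:sharp}(c), so
canonical scalings exist. We have
\[
 f_{W+w}(0)-f_W(0)=\|w\|^2/\eta+O(\eta^2)=6\eta+O(\eta^2).
\]
By Lemma~\ref{lem:exact} and Cauchy--Schwarz, \eqref{eq:bounds} would bound the
square of this quantity by $\overline\sigma_1(1/2)\,\theta(80\eta^2/3)$. Since
$\overline\sigma_1(1/2)<0.51$, that bound is below $14\eta^2$ for small $\eta$, a
contradiction.

(c) Fix any $\alpha_0,\alpha_1$ and take a canonical scaling satisfying
\eqref{eq:bounds}. By the preceding proof, $\nu=4\kappa(u)/T_o$ and
$\|\Psi(w)\|^2=\theta(u)$, where $u=T_o/\mu_o^2$. So $u\le1-\epsilon_\psi$, and
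$T_o\ge t_o^2$ gives $\nu<\nu_0$.

If instead the unsquared norm is differentiated, the multiple is
$\nu/(2\|\Psi(w)\|)\ge2/(\mu_o^2\|\Psi(w)\|)$. By \eqref{eq:bounds} we have
$\|\Psi(w)\|=O(\eta)$ and $\mu_o^2\alpha_1^2/2\le\|\Phi(0)\|^2=O(1)$. So this
multiple tends to infinity as $\eta\to0$, whereas $\nu_0\to4/B_1^2$.
\end{proof}

\section{Regularised Risk: Proof of Theorem~\ref{th:equiv}}\label{app:equiv}

\paragraph{The expansion.}
On a compact set, a real analytic function satisfies
$|\partial^\xi f|\le M\,\xi!\,r^{-|\xi|}$ for all multi-indices $\xi$, for some
$M,r>0$ \cite[Section 2.2]{Krantz}. Apply this to $(x,W)\mapsto f_W(x)$. Each of
the $P^l$ entries of $C_{li}(x)$ is then at most $Mr^{-l}$ in absolute value,
which gives \eqref{eq:cauchy} with $\beta=r/\sqrt P$.

Suppose that $A\succeq\frac23I$ and $\mu^2\le\beta^2/6$, as will be the case
below. Then $\mu A^{-1/2}$ has operator norm at most $\beta/2$, so
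$\|\Phi_i(x)\|^2\le M^2\sum_{l\ge1}4^{-l}=M^2/3$. Next, put
$\zeta(v)=v^{\rm T}Av/\mu^2$. Then $\|\Psi(v)\|^2=m\theta(\zeta(v))$ if
$\zeta(v)<1$, and it is infinite otherwise. Where it is finite we have
$\|v\|<\beta/2$, and
\[
 \langle\Phi_i(x),\Psi_i(v)\rangle=\sum_{l\ge1}\langle C_{li}(x),v^{\otimes l}\rangle .
\]
This is the Taylor series of output $i$ of $s\mapsto f_{W+sv}(x)-f_W(x)$,
evaluated at $s=1$. Its radius is at least $2$ by \eqref{eq:cauchy}, so the
identity theorem gives \eqref{eq:exact}.

\paragraph{The metric.}
Let $G=\nabla R(W)$, $G_+=\nabla R(W+w)$ and
$\delta=\|G_+-G\|/\|G\|\le\eta L\le1/3$. The vectors $\delta G$ and $G_+-G$ have
equal length, so some symmetric orthogonal matrix $J$ (a reflection or the
identity) maps the first to the second. Put $A=I+\delta J$. Then
\[
 AG=G_+,\qquad \tfrac23I\preceq A\preceq\tfrac43I,\qquad
 w^{\rm T}Aw\le\beta^2/12 .
\]
The function $\widetilde R(v)=v^{\rm T}Av/(2\eta)+R(W+v)$ has gradient
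$-AG+G_+=0$ at $w$. It is strictly convex on $\|v\|\le\beta$, because
$2/(3\eta)>L$. So $w$ is its unique minimiser on that ball.

\paragraph{The penalty.}
Take $\mu^2=2w^{\rm T}Aw$ and $\lambda=\mu^2/(4\eta\sqrt m)$, so that
$\zeta(w)=1/2$. From $4\zeta(1-\zeta)\le1$ we get
$\sqrt{\theta(\zeta)}\ge2\zeta$, with equality at $\zeta=1/2$. Hence
$R_\lambda\ge\widetilde R$, with equality at $w$. For every $v\ne w$ with
$\|\Psi(v)\|<\infty$,
\[
 R_\lambda(v)\ge\widetilde R(v)>\widetilde R(w)=R_\lambda(w),
\]
and $R_\lambda$ is infinite elsewhere.

For the squared penalty take $\mu^2=\beta^2/6$ and
$\lambda=\mu^2(1-\zeta(w))^2/(2m\eta)$. The convex function $\theta$ lies above
its tangent at $\zeta(w)\le1/2$. So the objective is at least $\widetilde R$ plus
a constant, with equality at $w$, and the same conclusion follows.

Finally, if $R$ is only $\mathcal C^1$, then $\delta\le1/3$ and
$\|w\|\le\beta/4$ still hold for small $\eta$. For either penalty, the objective
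minus $\widetilde R$ is smooth near $w$ and is minimised there. The gradient of
the objective at $w$ is therefore $\nabla\widetilde R(w)=0$. \qed

\end{document}
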